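# The Minimax Regret of Maximum-Likelihood Quantum State Tomography with Single-Qubit Measurements

Claude

*Autonomous unpublished manuscript*

## Abstract

Q-Soft-Bayes, proposed by Lin, Hsu, and Li for maximum-likelihood (ML) quantum state tomography, has regret $O(\sqrt{TD\log D})$ in $T$ rounds on $q$ qubits, where $D=2^q$. It therefore finds an $\varepsilon$-approximate ML estimate from $\tilde O(D/\varepsilon^2)$ randomly drawn data points. These guarantees allow arbitrary measurements, whereas most experiments measure one qubit at a time.

We determine, up to logarithmic factors, how far the guarantees can be improved for such data. For small $\varepsilon$, the optimal number of data points is
$$\min_{0\le s\le 1}\ \frac{(1+3^{1-s})^q}{\varepsilon^{1+s}},$$
and the adversarial minimax regret follows the same curve. In particular, Q-Soft-Bayes is optimal for $2^q\le T\le 6^q$, even on Pauli basis measurements. For horizons growing at an exponential rate strictly between $6$ and $4\cdot3^{3/4}\approx9.118$, the minimax regret is polynomially smaller than both $\sqrt{TD}$ and $D^2$. The upper bounds rest on a sharp trace inequality for product vectors that holds uniformly over all states.

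## 1 Introduction

Maximum-likelihood quantum state tomography (ML QST) fits a density matrix to measurement outcomes by minimizing an average of logarithmic losses. The data-set is exponentially large in the number of qubits, so an algorithm should read as little of it as possible. Lin, Hsu, and Li [1] cast the problem as an online game and proved a $\tilde O(\sqrt{TD})$ regret bound for their algorithm, Q-Soft-Bayes. Later algorithms achieve regret $O(D^2\log T)$ [2, 3].

These bounds ignore how the data were produced. The two schemes named in [1], Pauli observables and Pauli bases, need only single-qubit measurements. It is natural to ask whether this restriction makes the problem easier, and by how much.

In this paper, we answer the question for every horizon $T\ge D$. Up to logarithmic factors, there are three regimes.

- For $\varepsilon\ge3^{-q/2}$, the sample size $D/\varepsilon^2$ of Stochastic Q-Soft-Bayes cannot be improved.
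- For $\varepsilon=3^{-w}$ with $q/2\le w\le3q/4$, the optimal sample size is $\binom qw/\varepsilon^2$.
- For smaller $\varepsilon$, it is $D^2/\varepsilon$.

The lower bounds use only Pauli bases. The upper bounds hold against an adversary who may announce any separable matrix, so adaptive or continuous choices of single-qubit measurements are no harder than Pauli bases. For Pauli observables, which are used in the experiments of [1], the minimax regret is $\tilde\Theta(\min\{\sqrt T,D^2\})$.

The rate is easy to guess near the maximally mixed state. There are $\binom qw3^w$ Pauli operators of weight $w$, and a random basis reads each with probability $3^{-w}$. The difficulty is to show that no other state is worse. An entangled state can give exponentially small probabilities to many product outcomes. Truncating the Pauli expansion controls only additive errors, which the logarithmic loss magnifies on such outcomes.

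We overcome this with a trace inequality (Theorem 3.4) whose proof uses no Pauli expansion. The relevant gradients have the form $Lv\otimes\bar v$, where $v$ is a product vector and $L$ is an arbitrary matrix. Without the complex conjugation, these vectors would span at most $3^q$ dimensions. We remove the conjugation one qubit at a time and compute the exact cost of each removal.

Our aim is to determine the optimal rates. A convex program attains the optimal sample size for rank-one product data, but the strategy that attains the adversarial regret is not efficient.

### 1.1 Related work

Q-Soft-Bayes extends Soft-Bayes [4]. Other first-order methods have the same sample complexity up to logarithms [5]. Together with [2, 3], these works give regret $\tilde O(\min\{\sqrt{TD},D^2\})$. To our knowledge, this was also the best bound for Pauli bases.

For unrestricted measurements, Li and Tseng [6] ruled out regret $O(D^\gamma\log T)$ with $\gamma<2$, using projective $4$-designs. Senge [7] reports the matching order $D^2\log T$ for horizons polynomially larger than $D^3$. Bansal and Liu [8] study structured measurements under Lipschitz losses, which exclude the logarithmic loss.

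The closest work on single-qubit measurements is by Acharya, Dharmavarapu, Liu, and Yu [9, 10]. They show that tomography to constant trace distance takes about $10^q$ copies. Our lower bound uses their idea of perturbing the maximally mixed state by high-weight Pauli operators, and the constant $9.118$ appears in their first lower bound. Our main contribution is the matching upper bound for the logarithmic loss.

Several other ingredients are borrowed. Aaronson [11] introduced fat-shattering bounds for quantum states. Our passage from covering numbers to regret adapts contextual Shtarkov sums [12], square-root entropy [13], and truncated chaining [14]. Proposition 3.2 combines hedging [15] with a leave-one-out argument of the kind in [16]. The trace inequality relies on a theorem of Heinävaara [17].

### 1.2 Notations

Throughout, $D=2^q$, and $\mathcal D$ is the set of $D\times D$ density matrices. We write $v^*$ for the conjugate transpose and $\bar v$ for the entrywise conjugate. Logarithms are natural, and $H_2$ is the binary entropy in bits. The letters $c$ and $C$ denote positive absolute constants whose values may change. Tildes hide factors polynomial in $q$ and in $\log T$ or $\log(1/\varepsilon)$.

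For $\rho\in\mathcal D$ and Hermitian matrices $B_1,\dots,B_m$, the *Gram matrix at $\rho$* is the positive semi-definite matrix
$$K_{ij}=\operatorname{Re}\operatorname{tr}(\rho B_iB_j).$$

## 2 Preliminaries

### 2.1 Maximum-Likelihood Tomography and the Online Game

Let $\mathcal A$ be a family of non-zero positive semi-definite matrices. A data-set $A_1,\dots,A_N\in\mathcal A$ defines the objective
$$f(\rho)=-\frac1N\sum_{n=1}^N\log\operatorname{tr}(A_n\rho).$$
A stochastic algorithm sees $T$ independent uniform draws from the data-set and outputs $\hat\rho\in\mathcal D$. The minimax optimization error is
$$E_T(\mathcal A)=\inf_{\text{algorithms}}\ \sup_{\text{data-sets}}\ \mathsf E\Big[f(\hat\rho)-\min_{\mathcal D}f\Big].$$

In round $t$ of the online game, Physicist announces $\rho_t\in\mathcal D$, and then Environment announces $A_t\in\mathcal A$. The minimax regret $R_T(\mathcal A)$ is the smallest bound that Physicist can guarantee on
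$$\max_{\rho\in\mathcal D}\sum_{t=1}^T\log\frac{\operatorname{tr}(A_t\rho)}{\operatorname{tr}(A_t\rho_t)}.$$
The online-to-batch conversion, as used in [1], gives
$$E_T(\mathcal A)\le R_T(\mathcal A)/T.\tag{1}$$

### 2.2 Single-Qubit Measurements

We consider four families.

- $\mathcal A_{\rm prod}$ consists of the projectors $vv^*$, where $v=v^1\otimes\dots\otimes v^q$ and each $v^j\in\mathbb C^2$ is a unit vector.
- $\mathcal A_{\rm basis}$ is the subfamily in which each $v^j$ is an eigenvector of one of the Pauli matrices $X,Y,Z$.
- $\mathcal A_{\rm sep}$ consists of the finite positive combinations of members of $\mathcal A_{\rm prod}$. It covers all single-qubit measurements with classical communication.
- $\mathcal A_{\rm obs}$ consists of the projectors $(I\pm P)/2$, where $P\ne I$ is a $q$-qubit Pauli operator.

### 2.3 Tracial Joint Spectral Measures

**Theorem 2.1** ([17]). *For Hermitian matrices $A$ and $B$, there is a positive measure $\mu$ on $\mathbb R^2$ with the following property. Let $g$ be measurable with $g(u)/u$ locally integrable, and put $\hat g(u)=\int_0^1g(ur)\frac{1-r}{r}\,dr$. Then, for all real $x$ and $y$,*
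$$\operatorname{tr}\hat g(xA+yB)=\int g(ax+by)\,d\mu(a,b).$$

Suppose that $A,B\ge0$ and $0<s<1$. Taking $g(u)=\max\{-u,0\}^s$ shows that $\mu$ is concentrated on $a,b\ge0$. For $g(u)=\max\{u,0\}^s$, we have $\hat g=g/(s(s+1))$. Let $\omega$ be the image of $s(s+1)(a+b)^s\,d\mu$ under $t=a/(a+b)$. Then
$$\operatorname{tr}(xA+yB)^s=\int_{[0,1]}\big(xt+y(1-t)\big)^s\,d\omega(t),\qquad x,y\ge0.\tag{2}$$

### 2.4 Shattering and Covering

A class of real functions *$\delta$-shatters* points $x_1,\dots,x_m$ if there are numbers $r_i$ such that, for every $\xi\in\{\pm1\}^m$, some $h$ in the class satisfies $\xi_i(h(x_i)-r_i)\ge\delta$ for all $i$. A *$\delta$-cover* is a set of $[0,1]$-valued functions that approximates every member of the class to within $\delta$ in the supremum norm.

**Theorem 2.2** ([18]). *Let $0<\delta\le1$ and $m\ge1$. Suppose that a class of $[0,1]$-valued functions on an $n$-point set $(\delta/4)$-shatters at most $m$ points. Then it has a $\delta$-cover of cardinality at most $\exp(Cm\log^2(2n/\delta))$.*

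We apply this to the functions $h_\rho(A)=\sqrt{\operatorname{tr}(A\rho)}$, where $\rho\in\mathcal D$.

## 3 Optimal Rates for Single-Qubit Measurements

### 3.1 Effective Dimension

Define the effective dimension at accuracy $\varepsilon>0$ as
$$d(\varepsilon)=\min_{0\le s\le1}\,(1+3^{1-s})^q\,\varepsilon^{-s}.$$
The logarithm of the expression being minimized is convex in $s$, and differentiating gives
$$d(\varepsilon)=\begin{cases}D/\varepsilon,&\varepsilon\ge3^{-q/2},\\ 2^{qH_2(a)}/\varepsilon,&\varepsilon=3^{-aq},\ \ 1/2\le a\le3/4,\\ D^2,&\varepsilon\le3^{-3q/4}.\end{cases}$$
The definition also shows that
$$d(\varepsilon)\le d(\varepsilon/b)\le b\,d(\varepsilon),\qquad b\ge1.\tag{3}$$
For $T\ge D$, let $\varepsilon_T$ be the unique solution of $d(\varepsilon)=T\varepsilon$. It lies in $[D/T,1]$.

### 3.2 Minimax Regret and Sample Complexity

We prove the following theorem in Appendices B and C.

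**Theorem 3.1.** *Let $q\ge9$, $T\ge D$, and $\mathcal A_{\rm basis}\subseteq\mathcal A\subseteq\mathcal A_{\rm sep}$. Then*
$$\frac cq\,\varepsilon_T\ \le\ E_T(\mathcal A)\ \le\ \frac{R_T(\mathcal A)}T\ \le\ Cq^3(\log T)^3\,\varepsilon_T.$$

Thus, up to logarithmic factors, the minimax regret is
$$T\varepsilon_T=\begin{cases}\sqrt{TD},&2^q\le T\le6^q,\\ 2^{qH_2(a)}3^{aq},&T=2^{qH_2(a)}9^{aq},\ \ 1/2\le a\le3/4,\\ D^2,&T\ge(4\cdot3^{3/4})^q.\end{cases}$$
By (3), reaching an optimization error $\varepsilon<c/q$ takes $\tilde\Theta(d(\varepsilon)/\varepsilon)$ draws.

In the stochastic setting, a convex program in $D^2$ variables attains the rate. The proof is in Appendix D.

**Proposition 3.2.** *Let $T\ge D$, and let $A_1,\dots,A_T$ be independent draws from a data-set in $\mathcal A_{\rm prod}$. The minimizer over $\mathcal D$ of*
$$-\sum_{t=1}^T\log\operatorname{tr}(A_t\rho)+T\varepsilon_T\operatorname{tr}(\rho\log\rho)-2\log\det\rho$$
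*has expected optimization error at most $C\varepsilon_T\log T$.*

The lemmas behind Theorem 3.1 also settle the case of Pauli observables.

**Theorem 3.3.** *For $q\ge9$ and $T\ge1$,*
$$\frac cq\min\{\sqrt T,D^2\}\le T\,E_T(\mathcal A_{\rm obs})\le R_T(\mathcal A_{\rm obs})\le C\log^4(DT)\min\{\sqrt T,D^2\}.$$

### 3.3 A Trace Inequality for Product Vectors

Put $\zeta_s=2^{-s}+3\cdot6^{-s}$, so that $\zeta_s^qD^s=(1+3^{1-s})^q$. We prove the following in Appendix A.

**Theorem 3.4.** *Let $0<s<1$. Let $v_1,\dots,v_m$ be unit product vectors on $q$ qubits, let $c_1,\dots,c_m\ge0$, and let $L$ be any $D\times D$ matrix. Put $x_i=c_iLv_i\otimes\bar v_i$. Then*
$$\operatorname{tr}\Big(\sum_ix_ix_i^*\Big)^s\le\zeta_s^q\Big(\sum_i\|x_i\|^2\Big)^s.\tag{4}$$
*Consequently, the Gram matrix $K$ of the matrices $c_iv_iv_i^*$ at any $\rho\in\mathcal D$ satisfies*
$$\operatorname{tr}K^s\le2\zeta_s^q(\operatorname{tr}K)^s.\tag{5}$$

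**Remark 3.5.** Equality holds in (4) when $L=I$, the weights are equal, and $v_iv_i^*$ ranges over $\mathcal A_{\rm basis}$. The normalized spectrum is then $(1/2,1/6,1/6,1/6)^{\otimes q}$. So no state and no correlation between the single-qubit measurements can raise the Rényi entropies of this spectrum of orders $s\in(0,1)$.

### 3.4 Theoretical Comparison with Existing Bounds

The table lists the exponent of $D$ in the regret when $T=D^\tau$, rounded to three decimals.

| $\tau$ | Best of [1, 2, 3] | Optimal for Pauli bases and separable data | Optimal for Pauli observables |
|---|---|---|---|
| 2.000 | 1.500 | 1.500 | 1.000 |
| 2.585 | 1.792 | 1.792 | 1.292 |
| 2.873 | 1.936 | 1.922 | 1.436 |
| 3.000 | 2.000 | 1.966 | 1.500 |
| 3.189 | 2.000 | 2.000 | 1.594 |

For Pauli bases, the existing bounds have the wrong exponent exactly when $\log_26<\tau<2+\frac34\log_23$. The largest possible improvement is about $D^{0.034}$. For Pauli observables, the bound of Q-Soft-Bayes can be improved by a factor of $\sqrt D$, up to logarithms.

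## 4 Discussions

### 4.1 Can the Optimal Regret Be Attained Efficiently?

For $T\le6^q$, Q-Soft-Bayes already attains it. In the last regime, so does the algorithm of [3]. In the middle regime, our online strategy is defined by backward induction, and we do not know an efficient substitute. The proof of Proposition 3.2 evaluates all gradients at one state, whereas an online version would have to follow a Gram matrix that changes with the iterate. We have not tried to optimize the logarithmic factors.

### 4.2 Connection with Antiparallel Spins

Gisin and Popescu [19] observed that antiparallel spins carry more information about a direction than parallel ones. The vectors $a\otimes\bar a$ span four dimensions, while the vectors $a\otimes a$ span three. Lemma A.2 bounds the effect of such a spin flip on the spectrum when the first spin is replaced by an arbitrary system. Its proof uses the fact that $I-aa^*$ has rank one. Measurements on qutrits, or on blocks of several qubits, therefore need another argument.

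## A Proof of Theorem 3.4

Fix $0<s<1$. We begin with a scalar inequality.

**Lemma A.1.** *There are $\alpha\ge0$ and $\gamma\le2$ such that*
$$(1-t)^s\le1+\alpha t^s-\gamma t,\qquad0\le t\le1,$$
*with equality at $t=2/3$.*

*Proof.* Put
$$y=\frac{3^{-s}(1+2s)-1}{1-s},\qquad\alpha=(3/2)^sy,\qquad\gamma=s3^{1-s}+\tfrac32sy.$$
Convexity gives $3^s\le1+2s$, so $y\ge0$. With $r=1-s$, the inequality $y\le1/2$ is equivalent to $3^r(1-2r/3)\le1+r/2$. This holds because
$$r\log3+\log(1-2r/3)\le r(\log3-\tfrac23)-\tfrac29r^2\le\tfrac r2-\tfrac{r^2}8\le\log(1+r/2).$$
Hence $\alpha\le3/4$ and $\gamma\le s(3-2s)+3/4\le15/8$.

Let $g(t)=1+\alpha t^s-\gamma t-(1-t)^s$. Substitution gives $g(0)=g(2/3)=g'(2/3)=0$. Moreover,
$$g''(t)=s(1-s)\big[(1-t)^{s-2}-\alpha t^{s-2}\big]$$
is increasing and is positive at $1/2$. So $g$ is concave on $[0,t_0]$ and convex on $[t_0,1]$ for some $t_0<1/2$. The double zero at $2/3$ gives $g\ge0$ on $[t_0,1]$. Concavity then gives $g\ge0$ on $[0,t_0]$. ∎

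Put $\beta=2-\gamma\ge0$. Multiplying the equality at $t=2/3$ by $3\cdot2^{-s}$ and adding $2^{-s}$, we obtain
$$\alpha3^{1-s}+\beta2^{1-s}=\zeta_s.\tag{6}$$
For a finite family of vectors $(w_i)$, write $\mathcal Z[w_i]=\operatorname{tr}(\sum_iw_iw_i^*)^s$.

**Lemma A.2.** *For arbitrary vectors $w_i$ and unit vectors $a_i\in\mathbb C^2$,*
$$\mathcal Z[w_i\otimes\bar a_i]\le\alpha\,\mathcal Z[w_i\otimes a_i]+\beta\,\mathcal Z[w_i].$$

*Proof.* Let $Q=\sum_iw_iw_i^*$. Restricting to the span of the $w_i$, we may assume that $Q$ is invertible. Define
$$A=\sum_iw_iw_i^*\otimes a_ia_i^*,\qquad B=\sum_iw_iw_i^*\otimes(I-a_ia_i^*).$$
The Pauli matrix $Y$ is unitary and antisymmetric, so $Y\bar a_i$ is a unit vector orthogonal to $a_i$. Hence $\operatorname{tr}B^s=\mathcal Z[w_i\otimes\bar a_i]$. Also, $A+B=Q\otimes I$.

Take $\omega$ from (2). Evaluating (2) and its derivative in $x$ at $x=y=1$ gives
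$$\int d\omega=2\operatorname{tr}Q^s,\qquad\int t\,d\omega=\operatorname{tr}\big[A(Q^{s-1}\otimes I)\big]=\operatorname{tr}Q^s.$$
Integrating Lemma A.1 against $\omega$ yields $\operatorname{tr}B^s\le\alpha\operatorname{tr}A^s+(2-\gamma)\operatorname{tr}Q^s$. ∎

*Proof of Theorem 3.4.* Let $w_i=c_iLv_i$. For $S\subseteq\{1,\dots,q\}$, write $v_i^S=\bigotimes_{j\in S}v_i^j$. Apply Lemma A.2 to the $q$ factors of $\bar v_i$ in turn, each time absorbing the other factors into $w_i$. Since $\alpha,\beta\ge0$, this gives
$$\mathcal Z[w_i\otimes\bar v_i]\le\sum_S\alpha^{|S|}\beta^{q-|S|}\,\mathcal Z[w_i\otimes v_i^S].$$

Each $v_i^j\otimes v_i^j$ lies in the three-dimensional symmetric subspace. Therefore, the vectors $v_i\otimes v_i^S$ span at most $3^{|S|}2^{q-|S|}$ dimensions, and so do their images under $L\otimes I$. By concavity of $u\mapsto u^s$,
$$\mathcal Z[w_i\otimes v_i^S]\le\big(3^{|S|}2^{q-|S|}\big)^{1-s}\Big(\sum_i\|w_i\|^2\Big)^s.$$
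Summing over $S$ and using (6) proves (4).

For (5), take $L=\rho^{1/2}$ and let $\Gamma_{ij}=x_i^*x_j$. The matrix $\Gamma$ has the same non-zero eigenvalues as $\sum_ix_ix_i^*$, and $K=(\Gamma+\bar\Gamma)/2$. McCarthy's inequality states that $\operatorname{tr}(A+B)^s\le\operatorname{tr}A^s+\operatorname{tr}B^s$ for $A,B\ge0$. It gives $\operatorname{tr}K^s\le2\operatorname{tr}\Gamma^s$. As $\operatorname{tr}K=\operatorname{tr}\Gamma$, (5) follows. ∎

## B Proof of the Upper Bounds in Theorems 3.1 and 3.3

The first lemma turns a spectral bound at every state into a bound on shattering.

**Lemma B.1.** *Let $\mathcal A$ be a family of projectors, and let $0<s\le1$. Suppose that every Gram matrix $K$ of positive multiples of members of $\mathcal A$ satisfies $\operatorname{tr}K^s\le\kappa(\operatorname{tr}K)^s$. If the functions $h_\rho$ $\delta$-shatter $m$ members of $\mathcal A$, then*
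$$m\le\min\Big\{D^2,\ \kappa\big(2e^2\delta^{-2}\log D\big)^s\Big\}.$$

*Proof.* Let $A_1,\dots,A_m$ be shattered with thresholds $r_i$. Necessarily $r_i\ge\delta$. Put
$$B_i=\frac{A_i}{2r_i\delta},\qquad b_i=\frac{r_i^2+\delta^2}{2r_i\delta}.$$
For every sign vector $\xi$, some state satisfies $\xi_i(\operatorname{tr}(B_i\rho)-b_i)\ge1$ for all $i$. Hence no non-trivial linear combination of the $B_i$ is a multiple of $I$, and $m<D^2$. It also follows that
$$\Phi(\theta):=\log\operatorname{tr}\exp\Big(\sum_i\theta_i(B_i-b_iI)\Big)\ge\|\theta\|_1.$$

Let $\rho_\theta$ be the state proportional to $\exp(\sum_i\theta_iB_i)$, with eigenvalues $\lambda_j$. For $G=\sum_i\eta_iB_i$, written in an eigenbasis of $\rho_\theta$, we have
$$\eta^\top\nabla^2\Phi(\theta)\,\eta=\sum_{j,k}|G_{jk}|^2\int_0^1\lambda_j^u\lambda_k^{1-u}\,du-\big(\operatorname{tr}\rho_\theta G\big)^2.$$
This is positive unless $G$ is a multiple of $I$. Since the logarithmic mean is at most the arithmetic mean, it is at most $\operatorname{tr}(\rho_\theta G^2)$. Thus $0<\nabla^2\Phi(\theta)\le K$, where $K$ is the Gram matrix of the $B_i$ at $\rho_\theta$.

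Let $\Psi(y)=\sup_\theta\{\theta^\top y-\Phi(\theta)\}$. On $[-1,1]^m$, we have $-\log D\le\Psi\le0$. In the open cube, the supremum is attained at a unique $\theta$. There $\Psi$ is smooth, $\nabla^2\Psi(y)=\nabla^2\Phi(\theta)^{-1}$, and $\operatorname{tr}(B_i\rho_\theta)=b_i+y_i$. The last identity gives
$$K_{ii}=\frac{\operatorname{tr}(A_i\rho_\theta)}{4r_i^2\delta^2}\le\frac{(r_i+\delta)^2}{4r_i^2\delta^2}\le\frac1{\delta^2}.$$
By the AM–GM inequality and the hypothesis,
$$\det\big(\nabla^2\Psi(y)\big)^{1/m}\ge\Big(\frac m{\operatorname{tr}K^s}\Big)^{1/s}\ge\frac{\delta^2}m\Big(\frac m\kappa\Big)^{1/s}.\tag{7}$$

Now let $y$ be uniform on $[-1/2,1/2]^m$, and put $\varphi(u)=(1/4-u^2)/2$. Convexity and integration by parts give
$$\log D\ge\mathsf E[\Psi(2y)-\Psi(y)]\ge\mathsf E\big[y^\top\nabla\Psi(y)\big]=\mathsf E\sum_i\varphi(y_i)\,\partial_i^2\Psi(y).$$
By the AM–GM inequality, Hadamard's inequality, and (7), the right-hand side is at least
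$$\delta^2(m/\kappa)^{1/s}\ \mathsf E\prod_i\varphi(y_i)^{1/m}.$$
By Jensen's inequality, the expectation is at least $\exp\mathsf E\log\varphi(y_1)=1/(2e^2)$. Rearranging proves the lemma. ∎

The second lemma turns covers into a strategy that outputs density matrices.

**Lemma B.2.** *Let $\mathcal A$ be a family of projectors of rank $D/J$, and suppose that $\varepsilon:=J\delta^2\le1$. Put $\delta_k=2^{-k}\delta$ and $k_*=\lfloor\log_2(1/\delta)\rfloor$. Suppose that, for $0\le k\le k_*$, the functions $h_\rho$ have a $\delta_k$-cover $\mathcal H_k$ with $\log|\mathcal H_k|\le4^k\Lambda$. Then*
$$R_T(\mathcal A)\le C(k_*+1)(\Lambda+\varepsilon T).$$
*The bound remains valid if Environment may announce finite positive combinations of members of $\mathcal A$.*

*Proof.* **Step 1: the strategy.** Call a non-zero, finitely supported function $\nu\ge0$ on $\mathcal A$ *admissible* if $\sum_A\nu(A)A\le I$. Taking traces shows that $\sum_A\nu(A)\le J$. Define
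$$W_T(A_{1:T})=\max_{\rho\in\mathcal D}\prod_t\operatorname{tr}(A_t\rho),\qquad W_{t-1}(A_{<t})=\sup_{\nu\text{ admissible}}\sum_A\nu(A)\,W_t(A_{<t},A).$$
These numbers are positive and finite. For each history, there is a matrix $\sigma_t\ge0$ with
$$\operatorname{tr}\sigma_t=W_{t-1}(A_{<t}),\qquad\operatorname{tr}(A\sigma_t)\ge W_t(A_{<t},A)\quad\text{for all }A\in\mathcal A.\tag{8}$$
Indeed, semidefinite programming duality gives such a matrix for any finite subset of $\mathcal A$, and compactness gives one for all of $\mathcal A$. Playing $\rho_t=\sigma_t/W_{t-1}$ ensures $\prod_t\operatorname{tr}(A_t\rho_t)\ge W_T/W_0$. So the regret is at most $\log W_0$.

For positive combinations, fix a decomposition of each announced matrix, and extend $W_t$ and $\sigma_t$ multilinearly along these decompositions. Both (8) and the inequality $W_T\ge\max_\rho\prod_t\operatorname{tr}(A_t\rho)$ are preserved. The regret is again at most $\log W_0$.

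It remains to bound
$$\sum_{A_{1:T}}\ \prod_t\nu_t(A_t)\cdot\max_\rho\prod_th_\rho(A_t)^2,\tag{9}$$
where each admissible $\nu_t$ may depend on $A_{<t}$.

**Step 2: decomposing the likelihood.** For each $\rho$, choose $h_k\in\mathcal H_k$ with $\|h_k-h_\rho\|_\infty\le\delta_k$. Let $k(A)$ be the largest $k\ge1$ with $h_0(A)\ge2^k\delta$, or zero if there is none. Then $k(A)\le k_*$ and $h_\rho(A)\le3\cdot2^{k(A)}\delta$. Hence $|h_{k(A)}(A)^2-h_\rho(A)^2|\le7\delta^2$, and the function $g(A)=h_{k(A)}(A)^2+7\delta^2$ satisfies
$$h_\rho^2\le g\le h_\rho^2+14\delta^2.\tag{10}$$
Put $g_0=h_0^2+7\delta^2$. Telescoping gives
$$\frac g{g_0}=1+\sum_{k=1}^{k_*}4^{-k}z_k,\qquad z_k=4^k\,\frac{h_k^2-h_{k-1}^2}{g_0}\,\mathbf 1\{h_0\ge2^k\delta\}.$$
Where the indicator equals one, we have $h_k+h_{k-1}\le4h_0$ and $|h_k-h_{k-1}|\le3\delta_k$. Therefore,
$$|z_k|\le12,\qquad g_0z_k^2\le144\cdot4^k\delta^2.\tag{11}$$

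**Step 3: chaining.** Fix $h_0$, and restrict the maximum in (9) to the states assigned to it. At most $\exp(2\cdot4^k\Lambda)$ functions $z_k$ occur.

Let $m_t=\sum_A\nu_t(A)g_0(A)$. Since $g_0\le2h_\rho^2+9\delta^2$, we have $m_t\le11$. Draw $A_t$ with conditional distribution $\nu_tg_0/m_t$, and write $\mathsf E_t$ for the expectation given $A_{<t}$. By (10), the restricted sum is at most
$$\mathsf E\max_g\prod_tx_t,\qquad x_t=m_t\,\frac{g(A_t)}{g_0(A_t)},$$
and $\mathsf E_tx_t\le1+14\varepsilon$. Using $x\le e^{x-1}$, we get
$$\prod_tx_t\le\exp\Big(14\varepsilon T+\sum_{k=1}^{k_*}4^{-k}S(z_k)\Big),\qquad S(z)=\sum_tm_t\big(z(A_t)-\mathsf E_tz(A_t)\big).$$

By (11), the increments of $S(z_k)$ are bounded by an absolute constant and have conditional variance at most $C4^k\varepsilon$. A centered variable $V$ bounded by an absolute constant satisfies $\mathsf Ee^V\le\exp(C\,\mathsf EV^2)$. Hence $\mathsf Ee^{S(z_k)}\le\exp(C4^k\varepsilon T)$. As $\sum_{k\ge1}4^{-k}\le1$, Hölder's inequality gives
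$$\mathsf E\prod_k\Big(\max_{z_k}e^{S(z_k)}\Big)^{4^{-k}}\le\prod_k\Big(\sum_{z_k}\mathsf Ee^{S(z_k)}\Big)^{4^{-k}}\le e^{k_*(2\Lambda+C\varepsilon T)}.$$
Summing over the at most $e^\Lambda$ choices of $h_0$ proves the lemma. ∎

*Proof of the upper bound in Theorem 3.1.* Apply Lemma B.1 to $\mathcal A_{\rm prod}$ with $\kappa=2\zeta_s^q$, and take the infimum over $0<s<1$. For every $u>0$, at most $Cq\,d(Du^2)$ members of $\mathcal A_{\rm prod}$ are $u$-shattered.

The function $v\mapsto h_\rho(vv^*)=\|\rho^{1/2}v\|$ is $1$-Lipschitz. For $u\le1$, the unit product vectors have a $(u/2)$-net of size at most $(6q/u)^{4q}$. Apply Theorem 2.2 on this net at scale $u/2$. By (3), we obtain a $u$-cover on all of $\mathcal A_{\rm prod}$ with log-cardinality at most
$$Cq^3\log^2(2q/u)\,d(Du^2).$$

Take $J=D$ and $\delta=\sqrt{\varepsilon_T/D}\ge T^{-1/2}$. Then $\delta_k\ge1/T$ for all $k\le k_*$. By (3), Lemma B.2 applies with $\Lambda=Cq^3(\log T)^2d(\varepsilon_T)$. Since $d(\varepsilon_T)=T\varepsilon_T$, it gives
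$$R_T(\mathcal A_{\rm sep})\le Cq^3(\log T)^3\,T\varepsilon_T.\qquad∎$$

*Proof of the upper bound in Theorem 3.3.* Lemma B.1 always applies with $s=\kappa=1$. Take $J=2$ and $\delta^2=\min\{\sqrt T,D^2\}/(2T)$. Since $|\mathcal A_{\rm obs}|\le2D^2$, Theorem 2.2 provides the covers in Lemma B.2 with
$$\Lambda=Cq\log^2(DT)\min\{\sqrt T,D^2\}.$$
That lemma gives the bound. ∎

## C Proof of the Lower Bounds in Theorems 3.1 and 3.3

By (1), it suffices to bound $E_T$ from below.

**Lemma C.1.** *Let $q\ge2$, and let $\mathcal U$ be a finite family of rank-$r$ projectors whose sum is a multiple of $I$. Let $\mathcal P$ be a set of $M\ge34$ non-identity Pauli operators. Suppose that the functions $\chi_P(A)=\operatorname{tr}(AP)/r$, for $P\in\mathcal P$, take rational values and are orthogonal with squared norm $\theta$ under the uniform distribution $U$ on $\mathcal U$. Then*
$$E_T(\mathcal U)\ge c\min\{\theta/q,\ M/T\}.$$

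*Proof.* For $\xi\in\{\pm1\}^{\mathcal P}$, put $H_\xi=\sum_P\xi_PP$. For uniform $\xi$, the matrix Rademacher inequality [20] gives $\mathsf P(\|H_\xi\|\ge u)\le2De^{-u^2/(2M)}$. So at least half of the sign vectors satisfy $\|H_\xi\|\le2\sqrt{Mq}$.

A Hamming ball of radius $M/4$ contains at most an $e^{-M/8}$ fraction of all sign vectors. Greedy selection therefore gives a set $\Xi$ of at least $e^{M/8}/2$ vectors that satisfy the norm bound and have pairwise distances at least $M/4$.

Choose a rational $\gamma>0$ whose square lies between one half of $\min\{1/(16Mq),\,1/(32\theta T)\}$ and that minimum. Put $\eta=M\gamma^2\theta$. For $\xi\in\Xi$, the matrix $\rho_\xi=(I+\gamma H_\xi)/D$ is a state.

Every state $\rho$ defines a probability distribution $p_\rho(A)=U(A)\,D\operatorname{tr}(A\rho)/r$. Each $p_{\rho_\xi}$ is rational, so it is the empirical distribution of a data-set. On that data-set,
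$$f(\rho)-\min f=\mathrm{KL}(p_{\rho_\xi}\,\|\,p_\rho).$$
The density of $p_{\rho_\xi}$ with respect to $U$ is $1+\gamma\sum_P\xi_P\chi_P$, which lies in $[1/2,3/2]$. By orthogonality, for distinct $\xi,\xi'\in\Xi$,
$$\mathrm{KL}(p_{\rho_\xi}\,\|\,U)\le\eta,\qquad\big\|\sqrt{p_{\rho_\xi}}-\sqrt{p_{\rho_{\xi'}}}\big\|_2^2\ge\eta/6.$$

Since $T\eta\le M/32$, Fano's inequality shows that any guess of a uniform $\xi\in\Xi$ from $T$ draws fails with probability at least
$$1-\frac{M/32+\log2}{M/8-\log2}\ge\frac12.$$
Given $\hat\rho$, guess the $\xi$ for which $\sqrt{p_{\rho_\xi}}$ is closest to $\sqrt{p_{\hat\rho}}$. When this guess fails, the true $\xi$ satisfies
$$\mathrm{KL}(p_{\rho_\xi}\,\|\,p_{\hat\rho})\ge\big\|\sqrt{p_{\rho_\xi}}-\sqrt{p_{\hat\rho}}\big\|_2^2\ge\eta/24.$$
Hence $E_T(\mathcal U)\ge\eta/48$. ∎

*Proof of the lower bound in Theorem 3.1.* Fix an integer $w$ with $1\le w\le3q/4$, and let $k=\min\{2w,q\}$. Let $\mathcal U$ consist of the members of $\mathcal A_{\rm basis}$ whose last $q-k$ factors are eigenvectors of $Z$. Let $\mathcal P$ consist of the Pauli operators with exactly $w$ non-identity factors among the first $k$, and with factors in $\{I,Z\}$ elsewhere. The functions $\chi_P$ are orthogonal, and
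$$\theta=3^{-w},\qquad M=2^{q-k}\binom kw3^w.$$

We claim that $M\ge d(3^{-w})/(q+1)$. If $w\le q/2$, this follows from $\binom{2w}w\ge4^w/(2w+1)$. Otherwise, put $x=w/(q-w)\in[1,3]$. Then $\binom qwx^w$ is the largest term in the expansion of $(1+x)^q$. Choosing $s$ with $3^{1-s}=x$ gives
$$d(3^{-w})\le(1+x)^q(3/x)^w\le(q+1)M.$$
In particular, $M\ge D/(q+1)\ge34$.

Now let $w$ be the smallest positive integer with $3^{-w}\le\varepsilon_T$, or $\lfloor3q/4\rfloor$ if that is smaller. Then $\theta\ge\varepsilon_T/3$. By (3) and the identity $d(3^{-3q/4})=D^2$, we also have $d(3^{-w})\ge d(\varepsilon_T)/3=T\varepsilon_T/3$. Lemma C.1 gives $E_T(\mathcal A_{\rm basis})\ge c\,\varepsilon_T/q$. ∎

*Proof of the lower bound in Theorem 3.3.* Let $\mathcal P$ be any set of $M=\min\{34\lceil\sqrt T\rceil,\,D^2-1\}$ non-identity Pauli operators, and let $\mathcal U=\{(I\pm P)/2:P\in\mathcal P\}$. Lemma C.1 applies with $\theta=1/M$ and gives the bound. ∎

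## D Proof of Proposition 3.2

Draw $n=T+1$ data points, and put $\lambda=T\varepsilon_T$. Define
$$f_t(\rho)=-\log\operatorname{tr}(A_t\rho),\qquad F(\rho)=\sum_{t=1}^nf_t(\rho)+\lambda\operatorname{tr}\big(\rho\log(D\rho)\big)-2\log\det(D\rho).$$
Both regularizing terms are non-negative on $\mathcal D$. Let $\sigma$ minimize $F$, and let $\sigma_t$ minimize $F-f_t$. All these minimizers are positive definite. The estimator in the proposition is $\sigma_n$, and by exchangeability,
$$n\,\mathsf Ef(\sigma_n)=\mathsf E\sum_tf_t(\sigma_t).\tag{12}$$

**Step 1: bias.** Let $\rho^\star$ minimize $f$. Comparing $\sigma$ with $(1-1/n)\rho^\star+I/(nD)$ gives
$$\mathsf E\sum_tf_t(\sigma)\le nf(\rho^\star)+2+\lambda\log D+2D\log n.\tag{13}$$

**Step 2: stability.** Let $G_i=A_i/\operatorname{tr}(A_i\sigma)$, let $K$ be the Gram matrix of the $G_i$ at $\sigma$, and let $\ell_t=[K(K+\lambda I)^{-1}]_{tt}$. We show that
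$$f_t(\sigma_t)-f_t(\sigma)\le5\ell_t.\tag{14}$$

Put $\Delta=\sigma_t-\sigma$, $z_i=\operatorname{tr}(G_i\Delta)$, and $a=-z_t<1$. Let $x_j$ be the eigenvalues of $\sigma^{-1}\sigma_t$. Subtracting the two first-order conditions in the direction $\Delta$ yields
$$a=\sum_{i\ne t}\frac{z_i^2}{1+z_i}+\lambda\operatorname{tr}\big[(\log\sigma_t-\log\sigma)\Delta\big]+2\sum_j\frac{(x_j-1)^2}{x_j}.\tag{15}$$
All terms on the right are non-negative, so every $x_j$ lies in $[1/2,2]$. Hence $\sigma/2\le\sigma_t\le2\sigma$, $z_i\le1$, and $0\le a\le1/2$.

Consider a state $\rho$ between $\sigma$ and $\sigma_t$, and work in its eigenbasis. The second derivative of $\operatorname{tr}(\rho\log\rho)$ in the direction $\Delta$ is $\sum_{j,k}|\Delta_{jk}|^2/L_{jk}$, where $L_{jk}$ is the logarithmic mean of the $j$-th and $k$-th eigenvalues. For every Hermitian $G$, this is at least
$$2\operatorname{tr}(G\Delta)-\operatorname{tr}(\rho G^2)\ge2\operatorname{tr}(G\Delta)-2\operatorname{tr}(\sigma G^2).$$
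Take $G=\sum_i\eta_iG_i/(2\lambda)$ and integrate along the segment. With (15), this gives, for all $\eta,\eta'\in\mathbb R^n$,
$$\frac54a\ \ge\ \frac{\|z\|^2}2+\eta^\top z-\frac{\eta^\top K\eta}{2\lambda}\ \ge\ (\eta+\eta')^\top z-\frac12\Big(\|\eta'\|^2+\frac{\eta^\top K\eta}\lambda\Big).$$
Subject to $\eta+\eta'=-\frac52e_t$, where $e_t$ is the $t$-th coordinate vector, the minimum of the last parenthesis is $\frac{25}4\ell_t$. Hence $a\le\frac52\ell_t$. Since $f_t(\sigma_t)-f_t(\sigma)=-\log(1-a)\le2a$, (14) follows.

**Step 3: summation.** The first-order condition for $\sigma$ reads
$$\sum_iG_i=\lambda\log\sigma-2\sigma^{-1}+\mu I$$
for some real $\mu$. Pairing it with $\sigma$ gives $\mu\le n+2D+\lambda\log D\le CqT$. It also shows that $\sum_iG_i\le\mu I$. As the $A_i$ are rank-one projectors, $\operatorname{tr}K=\operatorname{tr}\sum_iG_i\le CqDT$.

For $0<s<1$, the inequality $u/(1+u)\le u^s$ and (5) now give
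$$\sum_t\ell_t\le\operatorname{tr}(K/\lambda)^s\le Cq\,(1+3^{1-s})^q\,\varepsilon_T^{-s}.$$
Taking the infimum over $s$ yields $\sum_t\ell_t\le Cq\,T\varepsilon_T$. Combining this with (12)–(14), we obtain
$$\mathsf Ef(\sigma_n)-f(\rho^\star)\le C\Big(q\,\varepsilon_T+\frac{D\log T}T\Big)\le C\varepsilon_T\log T.\qquad∎$$
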